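\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}

\title{Limits of $l_2/l_1$ Recovery of Localization Errors in Sensor Networks, with and without Agent Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inter-agent distances or bearings can be used to correct the wrong position estimates in a sensor network. In an infinitesimally rigid network of $n$ agents in general position, a combinatorial search corrects almost $n/2$ errors. We ask how many are corrected by its convex relaxation, $l_2/l_1$ minimization, when the designer may choose the formation or weight the agents. We work in the linearized, noise-free model with worst-case errors. For distances in two or three dimensions, and for bearings in the plane, we show that no network reaches $0.3557n$ errors, or $0.3822n$ with the best scalar weights. Planar formations can approach $n/3$ and $3n/8$, respectively. We then determine, up to rounding, what weights can guarantee on all infinitesimally rigid networks in general position. For distances in dimension $d=2,3$, the answer is $n/(2d)$ with scalar weights and $n/(d+1)$ with matrix weights. For bearings, it is $n/4$ and $dn/(2d+2)$. No convex objective that is a sum over the agents has a better guarantee than the matrix weights, up to rounding.
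\end{abstract}

\section{INTRODUCTION}
Teams of autonomous vehicles rely on onboard position estimates, which can be corrupted by sensor faults or spoofing. The distances or bearings measured between the vehicles provide an independent check. Khan and Hwang \cite{KH} showed that such measurements can correct the estimates without any trusted anchors, by searching for a block sparse error vector. Their approach has since been developed into distributed algorithms \cite{KH2} and integrity monitors for robot teams \cite{Vijay}.

Two kinds of guarantee are given in \cite{KH}. For the combinatorial $l_2/l_0$ problem, the guarantee is a number: nearly half of the agents of a rigid network may be wrong. For the convex $l_2/l_1$ problem, it is a family of inequalities, which compare the distances of the faulty and the healthy agents from an arbitrary point or axis. These inequalities can fail for a single faulty agent, if that agent is far from the others. This raises two questions. Is there a formation on which the convex problem is as good as the combinatorial one? And if the mission dictates a poor formation, how much can be restored by weighting the agents?

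Related questions have been studied for scalar data. The dependence of the breakdown point of $l_1$ regression on the design is treated in \cite{EM,MM}, and weights that improve it are sought in \cite{GSS}. A theorem of McMullen and Shephard \cite{MS}, read through the correspondence in \cite{Donoho}, says that $l_1$ minimization with a real two-dimensional null space corrects fewer than $n/3$ errors. The planar localization problem is a complex version of this setting, in which we will see that the bound is false. Reweighting is known to cap the leverage scores of a matrix \cite{Cohen}, and the related normalization of Forster \cite{Forster} has been used in robust estimation \cite{HM,DPT}. For rigid alignment, the authors of \cite{AKD} prove exact recovery under the assumption that the inliers dominate the outliers. To our knowledge, none of these works determines the fraction of errors that can be corrected when the null space consists of rigid motions.

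In this paper, we answer both questions, with the results summarized in Table~\ref{tab}. The first has a negative answer for distances and for planar bearings. A topological argument finds four or six rigid motions, adapted to the formation, that cannot all be resisted. The resulting limits are close to the values attained by explicit planar formations, although we do not close the gap. For the second question we obtain matching bounds. In particular, on every infinitesimally rigid network, scalar weights let the convex problem correct as many errors as the $l_2/l_0$ problem, as long as this number is below $n/(2b)$. Here $b$ is the number of anchors needed to pin the network, which is $d$ for distances and $2$ for bearings.

\begin{table}[t]
\caption{Fraction of errors corrected by $l_2/l_1$ minimization in the linearized model, as $n\to\infty$. The worst case is over infinitesimally rigid networks in general position.}
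\label{tab}
\centering
\begin{tabular}{lccc}
\hline
 & $d=2$ & $d=3$ & $d=3$\\
Weights & either model & distances & bearings\\
\hline
\multicolumn{4}{c}{\emph{Best formation}}\\
none & $[1/3,\,0.3557]$ & $\le0.3557$ & not treated\\
best scalar & $[3/8,\,0.3822]$ & $\le0.3822$ & not treated\\
\multicolumn{4}{c}{\emph{Worst formation}}\\
none & $0$ & $0$ & $0$\\
best scalar & $1/4$ & $1/6$ & $1/4$\\
best matrix & $1/3$ & $1/4$ & $3/8$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:form} describes the model. Section~\ref{sec:limits} proves the upper limits, and Section~\ref{sec:weights} constructs the weights and shows that their guarantees are optimal. Section~\ref{sec:robust} treats noise and linearization error, and Section~\ref{sec:example} revisits the example of \cite{KH}.

\textit{Notation:} The $i^{th}$ block of $\mb v\in\RR^{dn}$ is $\mb v[i]\in\RR^d$, and $\mb v_{\mc S}$ is obtained by zeroing the blocks outside $\mc S$. The Euclidean norm is $\|\cdot\|$, vertical stacking is written $(\mb y;a)$, and $\iota=\sqrt{-1}$. A $k$-flat is an affine subspace of dimension $k$. Points are in \emph{general position} if any $d+1$ of them are affinely independent.

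\section{PROBLEM FORMULATION}\label{sec:form}
\subsection{Sensor Network Model}
We use the model of \cite{KH}. There are $n\ge d+1$ agents at distinct positions $\mb p[i]\in\RR^d$, where $d=2$ or $3$. Their estimates are $\hat{\mb p}[i]$, and the error vector is $\mb x=\mb p-\hat{\mb p}$. Distances or bearings are measured along the edges of a graph. After linearization, the noise-free residual is $\mb z=\mb R\mb x$, where $\mb R$ is the corresponding rigidity matrix.

Consider the following spaces of vector fields on $\RR^d$, each paired with an integer $b$:
\begin{align*}
\mc F_B&=\{\mb y\mapsto\mb c+a\mb y:\ a\in\RR\}, & b&=2,\\
\mc F_D&=\{\mb y\mapsto\mb c+\mb S\mb y:\ \mb S^\top=-\mb S\}, & b&=d,\\
\mc F_A&=\{\mb y\mapsto\mb c+\mb A\mb y:\ \mb A\in\RR^{d\times d}\}, & b&=d+1,
\end{align*}
where $\mb c$ ranges over $\RR^d$. In each space, a field that vanishes at $b$ affinely independent points is zero. The vectors with blocks $f(\mb p[i])$ belong to $\ker(\mb R)$, where $f\in\mc F_D$ for distances and $f\in\mc F_B$ for bearings. The network is \emph{infinitesimally rigid} if there are no other null vectors, as is the case for a complete graph in general position. The space $\mc F_A$ plays an auxiliary role.

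Let $\tilde s$ be the largest number of collinear agents in the case of distances with $d=3$, and let $\tilde s=1$ otherwise. On an infinitesimally rigid network, $l_2/l_0$ minimization corrects $s$ errors if $2s<n-\tilde s$ \cite[Thm.~1]{KH}. No method does better, because some null vector has exactly $n-\tilde s$ non-zero blocks.

\subsection{Weighted Block-Sparse Optimization Problem}
Given $0<q\le1$ and matrices $\mb W_i$ of full column rank, consider
\[
\textsc{P1:}\quad\underset{\hat{\mb x}}{\text{minimize}}\ \sum_{i=1}^n\|\mb W_i\hat{\mb x}[i]\|^q\quad\text{subject to }\mb R\hat{\mb x}=\mb z.
\]
The weights may depend on the network, but not on $\mb x$. They are \emph{scalar} if $\mb W_i=w_i\mb I$ with $w_i>0$. The problem studied in \cite{KH} has $w_i=1$. We say that a problem \emph{corrects $s$ errors} if every $\mb x$ with at most $s$ non-zero blocks is its unique solution for $\mb z=\mb R\mb x$. Throughout, $s\ge1$. The next lemma is the weighted form of the block null space property \cite{SPH}.

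\begin{lemma}[Recoverability]\label{lem:nsp}
Write $r_i=\|\mb W_i\mb v[i]\|$. Problem P1 corrects $s$ errors if and only if
\begin{equation}\label{eq:nsp}
\sum_{i\in\mc S}r_i^q<\sum_{i\notin\mc S}r_i^q
\end{equation}
for all non-zero $\mb v\in\ker(\mb R)$ and all $|\mc S|\le s$. This holds for every $q\in(0,1]$ if, for some $\lambda>2s$,
\begin{equation}\label{eq:flat}
\lambda\max_i r_i^2\le\sum_i r_i^2\qquad\forall\,\mb v\in\ker(\mb R).
\end{equation}
\end{lemma}
\begin{proof}
If $\mb x$ is supported on $\mc S$, the triangle inequality for $\|\cdot\|^q$ shows that adding $\mb v$ raises the cost by at least $\sum_{i\notin\mc S}r_i^q-\sum_{i\in\mc S}r_i^q$. If \eqref{eq:nsp} fails, then $\mb v_{\mc S}-\mb v$ costs no more than $\mb x=\mb v_{\mc S}$. Finally, $\sum r_i^2\le(\max r_i)^{2-q}\sum r_i^q$, so \eqref{eq:flat} gives
\begin{equation}\label{eq:flatq}
\lambda\max_i r_i^q\le\sum_i r_i^q.
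\end{equation}
Any $s$ terms then carry at most the share $s/\lambda<1/2$ of the sum.
\end{proof}

\section{Limits of Recoverability}\label{sec:limits}
In this section, $q=1$ and the weights are scalar. The measurements are distances with $d=2$ or $3$, or bearings with $d=2$.

Let $\zeta_i\in\CC$ represent the first two coordinates of $\mb p[i]$, with the axes chosen so that the $\zeta_i$ are not all equal. For $\omega=(\omega_1,\omega_2)\in\CC^2$, define
\begin{equation}\label{eq:r}
r_i(\omega)=w_i|\omega_1+\omega_2\zeta_i|.
\end{equation}
For $\omega\ne0$, these are the weighted block norms of a non-zero null vector. This vector is a translation if $\omega_2=0$. Otherwise, it is a rotation or a dilation about $-\omega_1/\omega_2$, the axis of rotation being vertical when $d=3$.

Let $t(\omega)$ be the $(s+1)^{th}$ largest of the numbers $r_i(\omega)$. Then $t$ is continuous, and $t(c\omega)=|c|t(\omega)$ for $c\in\CC$. We look for a few symmetrically placed motions at which $t$ takes the same value. The two lemmas below are proved in the appendix. The first adapts ideas from Fenn's table theorem \cite{Fenn} and Kakutani's theorem on circumscribed cubes \cite{Kakutani}.

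\begin{lemma}[Inscribed Square and Octahedron]\label{lem:top}
Suppose $t(\omega)>0$ for all $\omega\ne0$.
\begin{enumerate}
\item If all $w_i=1$, there exist $\omega^{0},\dots,\omega^{3}\in\CC^2$ and $z_1,\dots,z_n\in\CC$ such that, for all $i$ and $k$,
\[t(\omega^k)=\sqrt3,\qquad r_i(\omega^k)=|z_i+\iota^k|.\]
\item For any weights, there exist $\omega^{k\pm}\in\CC^2$ $(k=1,2,3)$, numbers $a_i\ge0$ and unit vectors $\xi_i\in\RR^3$ such that
\[t(\omega^{k\pm})=1,\qquad r_i(\omega^{k\pm})=a_i\sqrt{1\pm\xi_{ik}}.\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:ineq}
For all $z\in\CC$, $a\ge0$ and unit vectors $\xi\in\RR^3$,
\begin{align}
\sum_{k=0}^3\Big||z+\iota^k|-\sqrt3\Big|&\ge2,\label{eq:square}\\
\sum_{k=1}^3\sum_{\pm}\Big|a\sqrt{1\pm\xi_k}-1\Big|&\ge\sqrt2.\label{eq:octa}
\end{align}
\end{lemma}

Thus, no agent can have $r_i$ close to $t$ for all of the chosen motions. Recoverability, on the other hand, forces them to be close on average.

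\begin{theorem}\label{thm:limit}
Consider any network with distance measurements $(d=2,3)$ or bearing measurements $(d=2)$. If P1 with $q=1$ and scalar weights corrects $s$ errors, then
\[s<\frac{6-\sqrt2}{12}\,n<0.3822\,n.\]
If all the weights equal $1$, then
\[s<\frac{6-\sqrt3}{12}\,n<0.3557\,n.\]
\end{theorem}
\begin{proof}
Fix $\omega\neq0$, and let $\mc S$ index the $s$ largest $r_i(\omega)$. By \eqref{eq:nsp}, we have $t(\omega)>0$ and
\begin{equation}\label{eq:dev}
\sum_i|r_i-t|=\sum_{i\in\mc S}r_i-\sum_{i\notin\mc S}r_i+(n-2s)t<(n-2s)t.
\end{equation}
Summing \eqref{eq:dev} over the six motions of Lemma~\ref{lem:top} and applying \eqref{eq:octa} to each agent gives $\sqrt2\,n<6(n-2s)$. With unit weights, the four motions and \eqref{eq:square} give $2n<4\sqrt3\,(n-2s)$.
\end{proof}

\begin{proposition}\label{prop:good}
Let $d=2$ and $q=1$, with either type of measurement. If $3$ divides $n$, there is a network on which P1 with unit weights corrects $s$ errors for every $s<n/3$. If $4$ divides $n$, there is a network on which P1 with suitable scalar weights corrects $s$ errors for every $s<3n/8$.
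\end{proposition}
\begin{proof}
We use the complete graph. In general position, the weighted block norms of every null vector have the form \eqref{eq:r}. It suffices to verify \eqref{eq:nsp} for these numbers with coincident agents allowed, because strict inequalities on the compact set $\|\omega\|=1$ survive a small perturbation into general position.

For $\varphi(\zeta)=\omega_1+\omega_2\zeta$, we have the identity behind Ptolemy's inequality,
\[(\zeta'-\zeta'')\varphi(\zeta)+(\zeta''-\zeta)\varphi(\zeta')+(\zeta-\zeta')\varphi(\zeta'')=0.\]
Give weight $1$ to the three cube roots of unity and weight $\sqrt3$ to the origin. By the identity, the weighted values of $|\varphi|$ at any three of these four sites satisfy the triangle inequality.

First, place $N=n/3$ agents at each cube root. If the three values are $g_1\le g_2\le g_3$, any $s<N$ agents carry less than $Ng_3\le\frac N2\sum g_k$. Next, place $N=n/4$ agents at each of the four sites, with values $g_1\le\dots\le g_4$. Then $g_3>0$ and $g_4\le g_1+g_2$. Any $s<3N/2$ agents carry less than $N(g_4+g_3/2)\le\frac N2\sum g_k$.
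\end{proof}

\section{Recoverability through Reweighting}\label{sec:weights}
We now fix the formation and choose the weights.

\subsection{Leverage of an Agent}
Let $\mc F$ be one of $\mc F_B,\mc F_D,\mc F_A$. In this subsection, the points $\mb p[i]$ may coincide. Given masses $m_i>0$, define
\begin{align*}
E_m(f)&=\sum_jm_j\|f(\mb p[j])\|^2,\\
\mu_i(m)&=\inf\{E_m(f):\ f\in\mc F,\ \|f(\mb p[i])\|=1\}.
\end{align*}
For $\mc F_D$, the number $\mu_i(m)\ge m_i$ is the smallest effective mass felt by pushing the rigid body at agent $i$. The \emph{leverage} of agent $i$ is $\ell_i(m)=m_i/\mu_i(m)$, so that
\begin{equation}\label{eq:lev}
m_i\|f(\mb p[i])\|^2\le\ell_i(m)E_m(f)\qquad\forall f\in\mc F.
\end{equation}
The usual trace argument bounds $\sum\ell_i$ by $\dim\mc F$. For distances, this would lead to the fractions $1/6$ and $1/12$. The optimal fractions come from the following sharper bound.

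\begin{lemma}[Total Leverage]\label{lem:total}
If $b$ of the points are affinely independent, then $\sum_i\ell_i(m)\le b$.
\end{lemma}
\begin{proof}
Put the origin at the center of mass and use principal axes. Let $M=\sum m_i$ and $a_k=\sum_im_i\mb p[i]_k^2$, ordered so that $a_1\ge\dots\ge a_d$. By assumption, $a_{b-1}>0$. For $f(\mb y)=\mb c+\mb A\mb y$,
\[E_m(f)=M\|\mb c\|^2+\sum_{k,l}a_lA_{kl}^2.\]
We will find a quadratic form $Q$ such that
\[\|f(\mb y)\|^2\le\big(\tfrac1M+Q(\mb y)\big)E_m(f),\quad\sum_im_iQ(\mb p[i])\le b-1,\]
which proves the lemma. By the Cauchy--Schwarz inequality, we can take $Q=\|\mb y\|^2/\sum a_k$ for $\mc F_B$ and $Q=\sum y_k^2/a_k$ for $\mc F_A$.

For $\mc F_D$, we have $E_m(f)=M\|\mb c\|^2+\sum_{k<l}(a_k+a_l)S_{kl}^2$. Hence, for any unit vector $\mb u$,
\[\big(\mb u^\top f(\mb y)\big)^2\le\Big(\frac1M+\sum_{k<l}\frac{(u_ky_l-u_ly_k)^2}{a_k+a_l}\Big)E_m(f).\]
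If $d=2$, we can take $Q=\|\mb y\|^2/(a_1+a_2)$. If $d=3$, the three numerators add up to at most $\|\mb y\|^2$, and the one with $(k,l)=(2,3)$ is at most $y_2^2+y_3^2$. Since $a_1+a_2\ge a_1+a_3\ge a_2+a_3$, the sum over $k<l$ is at most
\begin{align*}
Q(\mb y)&=\frac{\|\mb y\|^2}{a_1+a_3}+\Big(\frac1{a_2+a_3}-\frac1{a_1+a_3}\Big)(y_2^2+y_3^2)\\
&=\frac{y_1^2}{a_1+a_3}+\frac{y_2^2+y_3^2}{a_2+a_3}.
\end{align*}
Finally, $\sum m_iQ(\mb p[i])=a_1/(a_1+a_3)+1\le2$.
\end{proof}

Next, we repeatedly lighten the agents whose leverage is too large. This idea is due to Cohen \emph{et al.} \cite{Cohen}, who used it for the rows of a matrix. We must also show that no mass tends to zero.

\begin{lemma}[Capping the Leverage]\label{lem:cap}
Let $0<\lambda<n/b$. Suppose that for $k=0,\dots,b-2$, every $k$-flat misses more than $(b-1-k)\lambda$ of the points. Then the iteration
\begin{equation}\label{eq:iter}
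m_i^{0}=1,\qquad m_i^{\tau+1}=\min\{1,\ \mu_i(m^\tau)/\lambda\}
\end{equation}
converges to masses $m_i\in(0,1]$ with $\ell_i(m)\le1/\lambda$ for all $i$. At most $b\lambda$ of these masses differ from $1$.
\end{lemma}
\begin{proof}
The case $k=b-2$ of the hypothesis shows that Lemma~\ref{lem:total} applies. Each $\mu_i$ is non-decreasing in the masses, so the iterates, which are positive, decrease to a limit $m\ge0$. If $m_i<1$, then for all large $\tau$,
\begin{equation}\label{eq:active}
\ell_i(m^\tau)=m_i^\tau/(\lambda m_i^{\tau+1})\ge1/\lambda.
\end{equation}
By Lemma~\ref{lem:total}, there are at most $b\lambda<n$ such agents. In particular, $\mc P=\{i:m_i>0\}$ is non-empty. Let $L$ be the affine hull of its points, and $k=\dim L$.

Suppose that $k\le b-2$. Choose $\mb y_0\in L$ and a unit vector $\mb u$ orthogonal to $L$. Any affine function on $L$ extends to an affine function $\phi$ whose gradient $\mb g$ is parallel to $L$. The field
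\[f(\mb y)=\phi(\mb y)\mb u-\big(\mb u^\top(\mb y-\mb y_0)\big)\mb g\]
equals $\phi\,\mb u$ on $L$. It belongs to $\mc F$, since its linear part is skew-symmetric, and is zero if $k=0$. Take a basis $\phi_0,\dots,\phi_k$ of the affine functions on $L$ that is orthonormal for the masses $m$. For $i\in\mc P$, apply \eqref{eq:lev} at $m^\tau$ to the field given by $\phi=\sum_l\phi_l(\mb p[i])\phi_l$. This yields
\[\liminf_{\tau\to\infty}\ell_i(m^\tau)\ge m_i\sum_l\phi_l(\mb p[i])^2.\]
The right-hand sides add up to $k+1$. By \eqref{eq:active} and Lemma~\ref{lem:total}, $n-|\mc P|\le(b-1-k)\lambda$, which contradicts the hypothesis for the flat $L$.

Thus $k\ge b-1$, and $E_m$ is positive definite on $\mc F$. As $E_{m^\tau}\ge E_m$, the numbers $\mu_i(m^\tau)$ are bounded away from zero, so all $m_i>0$. Then $m\le m^\tau\le(1+o(1))m$, and the limit of \eqref{eq:iter} gives $m_i\le\mu_i(m)/\lambda$.
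\end{proof}

\subsection{Scalar Weights}
\begin{theorem}\label{thm:scalar}
Suppose the network is infinitesimally rigid. Let $b=d$ for distances and $b=2$ for bearings. If
\[2s<\min\{n/b,\ n-\tilde s\},\]
there are scalar weights $w_i\in(0,1]$, at most $2bs$ of which differ from $1$, such that P1 corrects $s$ errors for every $q\in(0,1]$.
\end{theorem}
\begin{proof}
Choose
\begin{equation}\label{eq:lambda}
2s<\lambda<\min\{n/b,\ n-\tilde s\}.
\end{equation}
Every $(b-2)$-flat misses at least $n-\tilde s>\lambda$ agents. If $b=3$, every point also misses at least $n-1>2\lambda$ agents. Hence Lemma~\ref{lem:cap} applies. With $w_i=\sqrt{m_i}$, inequality \eqref{eq:lev} gives \eqref{eq:flat}. Taking $\lambda<2s+1/b$ gives the bound on the number of modified weights.
\end{proof}

\begin{remark}
The iteration can be stopped as soon as $\max_i\ell_i<1/(2s)$, which happens after finitely many steps. By Lemma~\ref{lem:nsp}, this test certifies recoverability, with no search over centers, axes or subsets of agents.
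\end{remark}

\subsection{Matrix Weights}
Matrix weights let us exploit the projective nature of infinitesimal rigidity \cite{CW}. In what follows, $\beta=2$ for distances and $\beta=d$ for bearings.

\begin{theorem}\label{thm:matrix}
Suppose the network is infinitesimally rigid, and every $k$-flat with $k<d$ contains at most $(k+1)n/(d+1)$ agents, as is the case in general position. If $2s<\beta n/(d+1)$, there are matrix weights such that P1 corrects $s$ errors for every $q\in(0,1]$.
\end{theorem}
\begin{proof}
Choose $2s/\beta<\lambda<n/(d+1)$. Lemma~\ref{lem:cap} applies to $\mc F_A$ and gives masses $m_i$. Set
\[\bar{\mb p}_i=(\mb p[i];1),\quad\mb\Sigma=\sum_im_i\bar{\mb p}_i\bar{\mb p}_i^\top,\quad\mb u_i=\sqrt{m_i}\,\mb\Sigma^{-1/2}\bar{\mb p}_i.\]
Then $\sum\mb u_i\mb u_i^\top=\mb I_{d+1}$. Applying \eqref{eq:lev} to the function $\bar{\mb p}_i^\top\mb\Sigma^{-1}(\mb y;1)$ times a unit vector gives $\|\mb u_i\|^2\le1/\lambda$.

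For distances, define the injective linear maps
\[\mb W_i\mb y=\sqrt{m_i}\,\mb\Sigma^{1/2}(\mb y;-\mb p[i]^\top\mb y).\]
If $\mb v[i]=\mb c+\mb S\mb p[i]$, then $\mb W_i\mb v[i]=\mb A\mb u_i$, where
\[\mb A=\mb\Sigma^{1/2}\begin{bmatrix}\mb S&\mb c\\-\mb c^\top&0\end{bmatrix}\mb\Sigma^{1/2}.\]
This matrix is skew-symmetric, so its non-zero singular values occur in pairs. Therefore,
\[\sum_jr_j^2=\|\mb A\|_F^2\ge2\|\mb A\|_{\rm op}^2\ge2\lambda r_i^2.\]

For bearings, let $\mb\Pi_i$ be the orthogonal projector onto $\mb u_i^\perp$, and define
\[\mb W_i\mb y=\|\mb u_i\|\,\mb\Pi_i\mb\Sigma^{-1/2}(\mb y;0).\]
This map is injective, because $(\mb y;0)$ is never a non-zero multiple of $\bar{\mb p}_i$. If $\mb v[i]=\mb c+a\mb p[i]$, then $(\mb v[i];0)=(\mb c;-a)+a\bar{\mb p}_i$. With $\mb h=\mb\Sigma^{-1/2}(\mb c;-a)$, it follows that $r_i^2=\|\mb u_i\|^2\|\mb h\|^2-(\mb u_i^\top\mb h)^2$. Therefore,
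\[\sum_jr_j^2=d\|\mb h\|^2\ge d\lambda r_i^2.\]
In both cases, \eqref{eq:flat} holds with $\beta\lambda>2s$ in place of $\lambda$.
\end{proof}

\subsection{Optimality}
Fix a regular simplex of unit height with $k$ vertices. We say that the agents \emph{form $k$ clusters of radius $\delta$} if they are divided as evenly as possible among the balls of radius $\delta$ about its vertices. Such formations can be in general position and have a complete measurement graph, so that $l_2/l_0$ minimization corrects nearly $n/2$ errors.

\begin{theorem}\label{thm:opt}
Fix $n$ and $q\in(0,1]$, and let $\delta>0$ be small enough. The following hold for every measurement graph.
\begin{enumerate}
\item If the agents form $b$ clusters of radius $\delta$ and $2s>\lceil n/b\rceil$, then no scalar weights make P1 correct $s$ errors.
\item If they form $d+1$ clusters of radius $\delta$ and $2s>\beta\lceil n/(d+1)\rceil$, then no matrix weights make P1 correct $s$ errors. Neither does any objective $\sum_i\rho_i(\hat{\mb x}[i])$ with convex functions $\rho_i:\RR^d\to\RR$.
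\end{enumerate}
\end{theorem}
\begin{proof}
Let $N=\lceil n/b\rceil$ in the first part and $N=\beta\lceil n/(d+1)\rceil$ in the second. We will find a null vector for which at most $N$ agents carry a share $1-O(\delta^q)$ of $\sum r_i^q$, with a constant independent of the weights. The $s$ largest terms then carry at least the share $\min\{1,s/N\}(1-O(\delta^q))$. For small $\delta$ this exceeds $1/2$, contradicting \eqref{eq:nsp}.

\textit{Part 1:} Take the cluster with the largest value of $\sum w_i^q$. There is a field whose norm is the distance to the flat spanned by the other $b-1$ vertices. This norm is at least $1-\delta$ on the chosen cluster and at most $\delta$ on the others. The other clusters thus carry a share of at most $(b-1)\delta^q/(1-\delta)^q$.

\textit{Part 2:} We allow $r_i=\nu_i(\mb v[i])$ for any seminorms $\nu_i$ that are not all zero. Let the vertices be $\mb c_0,\dots,\mb c_d$. The space of fields has a basis in which each element vanishes at all but $\beta$ vertices. For bearings, take the fields $\mb y-\mb c_k$. For distances, take for each pair $\{k,l\}$ a rotation about the flat spanned by the remaining vertices. These rotations are independent, because
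\[f\mapsto(\mb c_l-\mb c_k)^\top f(\mb c_k)=(\mb c_l-\mb c_k)^\top f(\mb c_l)\]
is non-zero only on the rotation indexed by $\{k,l\}$.

Denote the basis by $\{f_j\}$, and let $f$ be the basis element with the largest value of $T_j=\sum_i\nu_i(f_j(\mb p[i]))^q$. This value is positive, since the span contains the constant fields. If $f$ vanishes at the center of the cluster of agent $i$, then $f(\mb p[i])=O(\delta)$. Expand the constant field with this value in the basis, and evaluate the expansion at $\mb p[i]$. The coefficients are $O(\delta)$, so
\[\nu_i(f(\mb p[i]))^q\le O(\delta^q)\sum_j\nu_i(f_j(\mb p[i]))^q.\]
Together, these agents carry at most $O(\delta^q)\max_jT_j$. At most $N$ agents remain, as required.

Finally, suppose that a convex objective corrects $s$ errors. Normalize $\rho_i(\mb0)=0$, and let $\rho_i^\infty(\mb y)=\lim_{a\to\infty}\rho_i(a\mb y)/a$, which is at least $\rho_i(\mb y)$. For a null vector $\mb v$ and $|\mc S|\le s$, compare the costs of $\mb x=-a\mb v_{\mc S}$ and $\mb x+\mb v$. Letting $a\to\infty$ gives
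\[\sum_{i\in\mc S}\rho_i^\infty(-\mb v[i])\le\sum_{i\notin\mc S}\rho_i(\mb v[i]).\]
Taking translations and $\mc S=\{i\}$ shows that $\rho_i^\infty$ is finite. Hence $\nu_i(\mb y)=\rho_i^\infty(\mb y)+\rho_i^\infty(-\mb y)$ is a seminorm. These seminorms are not all zero, since $\mb x=\mb0$ is recovered uniquely. Adding the inequalities for $\pm\mb v$ shows that no $s$ agents carry more than half of $\sum\nu_i(\mb v[i])$. This contradicts the argument above with $q=1$.
\end{proof}

Thus, the fractions in Theorems~\ref{thm:scalar} and \ref{thm:matrix} are optimal, and replacing $q=1$ by a fixed non-convex exponent does not improve them.

\section{Robustness Guarantees}\label{sec:robust}
\subsection{Measurement Noise and Imperfect Estimates}
Let $\mb z=\mb R\mb x+\mb e$ with $\|\mb e\|\le\epsilon$, and suppose that $\|\mb x[i]\|\le\kappa$ outside a set $\mc D$ of at most $s$ agents. Let $\sigma$ be the smallest non-zero singular value of $\mb R$.

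\begin{proposition}
Suppose the network is infinitesimally rigid, and let $w_i=\sqrt{m_i}$ be given by Lemma~\ref{lem:cap} with $\lambda$ as in \eqref{eq:lambda}. Any minimizer $\mb x^*$ of $\sum w_i\|\hat{\mb x}[i]\|$ subject to $\|\mb z-\mb R\hat{\mb x}\|\le\epsilon$ satisfies
\[\max_iw_i\|\mb x^*[i]-\mb x[i]\|\le\frac{2n\kappa+2\sqrt n\,\epsilon/\sigma}{\lambda-2s}+\frac{2\epsilon}\sigma.\]
\end{proposition}
\begin{proof}
Write $\mb x^*-\mb x=\mb v+\tilde{\mb v}$ with $\mb v\in\ker(\mb R)$ and $\|\tilde{\mb v}\|\le2\epsilon/\sigma$, and let $r_i=w_i\|\mb v[i]\|$. Since $\mb x$ is feasible and $w_i\le1$, the triangle inequality gives
\[\sum_{i\notin\mc D}r_i-\sum_{i\in\mc D}r_i\le2n\kappa+\sqrt n\,\|\tilde{\mb v}\|.\]
By \eqref{eq:flatq}, the left-hand side is at least $(\lambda-2s)\max r_i$.
\end{proof}

The bound holds for each agent separately, although it is weaker for agents with small weights.

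\subsection{Linearization Error}
For noise-free bearings, the linear model can be made exact. Indeed, $\mb R\mb x=-\mb R\hat{\mb p}$, and the bearings determine the rows of $\mb R$ up to scale. For distances, consider the nonlinear, non-convex problem
\[\textsc{P2:}\quad\underset{\mb y}{\text{minimize}}\ \sum_iw_i^q\|\mb y[i]-\hat{\mb p}[i]\|^q\]
over all configurations $\mb y$ that reproduce the measured distances. The network is \emph{globally rigid} if each such $\mb y$ is the image of $\mb p$ under an isometry. It turns out that the weights can be computed from the corrupted estimates themselves.

\begin{theorem}\label{thm:nonlinear}
Suppose the network is globally rigid and in general position, and $\hat{\mb p}$ differs from $\mb p$ in at most $s$ blocks, by arbitrary amounts. If $2s<n/(d+1)$, there are scalar weights, depending only on $\hat{\mb p}$ and $s$, for which $\mb p$ is the unique solution of P2 for every $q\in(0,1]$. If mirror images of $\mb p$ are excluded from P2, then $2s<n/d$ suffices.
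\end{theorem}
\begin{proof}
Take $\mc F=\mc F_A$ in the first case and $\mc F=\mc F_D$ in the second, and choose $2s<\lambda<n/b$. A $k$-flat with $k<d$ contains at most $k+1+s<(k+1)\lambda$ of the points $\hat{\mb p}[i]$. Hence Lemma~\ref{lem:cap} applies to these points. Set $w_i=\sqrt{m_i}$.

Let $g(\mb y)=\mb Q\mb y+\mb c$ be an admissible isometry other than the identity. Then $\|g(\mb y)-\mb y\|=\|f(\mb y)\|$ for some non-zero $f\in\mc F$. This is clear for $\mc F_A$. If $\mb Q$ is a rotation, write $\mb Q=\mb H^2$ with $\mb H$ a rotation, and take $f(\mb y)=(\mb H-\mb H^\top)\mb y+\mb H^\top\mb c$.

Let $r_i=w_i\|f(\hat{\mb p}[i])\|$. Replacing $\mb p$ by its image under $g$ raises the cost of a healthy agent by $r_i^q$. For a faulty agent,
\begin{align*}
\|\mb p[i]-\hat{\mb p}[i]\|&=\|g(\mb p[i])-g(\hat{\mb p}[i])\|\\
&\le\|g(\mb p[i])-\hat{\mb p}[i]\|+\|f(\hat{\mb p}[i])\|,
\end{align*}
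so its cost falls by at most $r_i^q$. The $r_i$ are not all zero and satisfy \eqref{eq:flatq}, so the total cost rises.
\end{proof}

\section{Numerical Example}\label{sec:example}
The example in \cite[Sec.~VI]{KH} has $13$ vehicles in $\RR^3$ with distance measurements. It is reported there that the linear recoverability condition allows $6$ errors. The simulations reliably recover about $4$, and the difference is attributed to linearization.

Theorem~\ref{thm:limit} shows that the value $6$ cannot be correct. For any $13$ vehicles, it gives $s<4.63$ with unit weights and $s<4.97$ with arbitrary scalar weights. Thus, at most $4$ errors can be guaranteed, even in the linear model.

For comparison, on any infinitesimally rigid network of $13$ vehicles in general position, $l_2/l_0$ minimization corrects $5$ errors. Unit weights may fail on a single error. Theorem~\ref{thm:scalar} guarantees $2$ errors with scalar weights, and Theorem~\ref{thm:opt} shows that they cannot guarantee $3$. Theorem~\ref{thm:matrix} guarantees $3$ with matrix weights.

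\section{Conclusions}
We have quantified the loss incurred by relaxing localization error recovery to $l_2/l_1$ minimization. For distances and planar bearings, no formation or scalar weighting approaches the fraction $1/2$. On the other hand, reweighting secures a fixed fraction on every infinitesimally rigid network in general position, and we determined the optimal such fractions for scalar and matrix weights.

It remains to close the gaps between Theorem~\ref{thm:limit} and Proposition~\ref{prop:good}, and in particular to decide whether $3/8$ is the planar limit with scalar weights. Analogues of Theorem~\ref{thm:limit} for matrix weights and for bearings in three dimensions are also open.

\appendices
\section{Proof of Lemma \ref{lem:top}}
Both parts use the following consequence of the Thom isomorphism \cite{Milnor}. Cohomology is taken with coefficients in $\mathbb Z_2$, or in $\mathbb Z$ when both linear actions preserve orientation.

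\begin{lemma}\label{lem:thom}
Let a finite group $\Gamma$ act freely on a closed manifold $X$, and orthogonally on $\RR^3$ and on a Euclidean space $V$. Suppose the bundle $(X\times V)/\Gamma\to X/\Gamma$ has Euler class $e\ne0$. Let $B\subset\RR^3$ be an invariant convex body with the origin in its interior. Let $F:X\times B\to\RR^3$ and $G:X\times B\to V$ be continuous and equivariant. If $F(x,y)$ is not a non-positive multiple of $y$ for any $y\in\partial B$, then $F$ and $G$ have a common zero.
\end{lemma}
\begin{proof}
The space $Y=(X\times B)/\Gamma$ is a disk bundle over $X/\Gamma$, with projection $\pi$. The maps $F$ and $G$ are sections of pulled-back vector bundles over $Y$. On $\partial Y$, the linear homotopy from $F$ to $y$ has no zero. The relative Euler class of $F$ is therefore the Thom class $\theta\in H^3(Y,\partial Y)$. Thus $\theta$ lifts to $H^*(Y,\{F\ne0\})$, while $\pi^*e$ lifts to $H^*(Y,\{G\ne0\})$. If these two open sets cover $Y$, then $\pi^*e\smile\theta=0$. But $e\mapsto\pi^*e\smile\theta$ is the Thom isomorphism, so $e=0$.
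\end{proof}

\textit{Part 1:} For $u$ on the unit circle $X\subset\CC$, $z\in\CC$ and $h\ge0$, set
\[\omega^k=\big(u(z+\iota^k),\,h\big),\qquad t_k=t(\omega^k),\qquad k\in\mathbb Z_4.\]
Then $r_i(\omega^k)=|z_i+\iota^k|$ with $z_i=z+h\bar u\zeta_i$. Define
\[F=\Big(\sum_k\iota^kt_k,\ \sum_kt_k-4\sqrt3\Big),\qquad G=\sum_k(-1)^kt_k.\]
At a common zero, all four $t_k$ equal $\sqrt3$.

The map $(u,z,h)\mapsto(\iota u,-\iota z,h)$ generates an action of $\mathbb Z_4$ that replaces $t_k$ by $t_{k+1}$. It multiplies the first component $F_1$ by $-\iota$, fixes $F_2$, and negates $G$. The bundle associated with $G$ is the M\"obius bundle, whose mod $2$ Euler class is non-zero.

Let $B=\{|z|\le Z,\ 0\le h\le h_0\}$, with the origin moved to $(0,h_0/2)$. We check the boundary condition on each face.
\begin{itemize}
\item Since $t(\omega)\ge c\|\omega\|$ for some $c>0$, the choice $h_0=2/c$ gives $F_2>0$ on the top face.
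\item On the bottom face, $t_k=|z+\iota^k|$. If $z\ne0$, then $\operatorname{Re}(\bar zF_1)>0$. If $z=0$, then $F_2=4-4\sqrt3<0$.
\item As $|z|\to\infty$, we have
\[r_i(\omega^k)-r_i(\omega^{k+2})=2\operatorname{Re}(\iota^{-k}z)/|z|+o(1),\]
uniformly in $i$, $u$ and $h\le h_0$. The same then holds for the difference $t_k-t_{k+2}$ of order statistics. Thus $F_1=2z/|z|+o(1)$, and $\operatorname{Re}(\bar zF_1)>0$ on the side face if $Z$ is large.
\end{itemize}
Lemma~\ref{lem:thom} now gives a common zero.

\textit{Part 2:} Let $\mb P_1,\mb P_2,\mb P_3$ be the Pauli matrices, and let $\mb o_k^\pm$ be unit eigenvectors of $\mb P_k$ with eigenvalues $\pm1$. For a unit vector $\mb h\in\CC^2$, the numbers $\xi_k=\mb h^*\mb P_k\mb h$ form a unit vector of $\RR^3$, and
\begin{equation}\label{eq:bloch}
|\mb h^*\mb o_k^\pm|^2=(1\pm\xi_k)/2.
\end{equation}
For $\mb U\in X=SU(2)$ and $y$ in the unit ball $B$, set
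\[\mb M(y)=\mb I+\sum_ky_k\mb P_k,\qquad\omega^{k\pm}=\mb U\mb M(y)\mb o_k^\pm,\]
and $t_k^\pm=t(\omega^{k\pm})$. Each $r_i$ is the modulus of a complex linear functional, so by \eqref{eq:bloch}, $r_i(\omega^{k\pm})$ has the required form. Define
\[F=(t_k^+-t_k^-)_{k=1}^3,\qquad G=\sum_ke^{2\pi\iota k/3}(t_k^++t_k^-)\in\CC.\]
At a common zero, the six numbers $t_k^\pm$ are equal. They are positive because $\mb M(y)\ne\mb0$, so rescaling the $\omega^{k\pm}$ makes them equal to $1$.

Choose $\mb C\in SU(2)$ of order three with $\mb C\mb P_k\mb C^*=\mb P_{k+1}$, the indices being taken modulo $3$. Let $\mathbb Z_3$ act by $(\mb U,y)\mapsto(\mb U\mb C,y')$, where $y'_k=y_{k+1}$. We have $\mb C\mb M(y')=\mb M(y)\mb C$, and $\mb C\mb o_k^\pm$ equals $\mb o_{k+1}^\pm$ up to a phase. The action therefore replaces $t_k^\pm$ by $t_{k+1}^\pm$. Thus $F$ is equivariant, and $G$ is multiplied by $e^{-2\pi\iota/3}$.

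The complex line bundle associated with $G$ is non-trivial. Otherwise, there would be an equivariant map from $SU(2)$ to the unit circle. As $SU(2)$ is simply connected, this map would have a continuous argument. The generator would shift the argument by a non-zero constant, which is impossible for an element of order three. Hence the integral Euler class, which classifies complex line bundles, is non-zero.

Finally, if $\|y\|=1$, then $\mb M(y)=2\mb h\mb h^*$ for a unit vector $\mb h$ with $\mb h^*\mb P_k\mb h=y_k$. By \eqref{eq:bloch}, $t_k^\pm=t(\mb U\mb h)\sqrt{2(1\pm y_k)}$, so $y^\top F>0$. Lemma~\ref{lem:thom} completes the proof.\hfill$\square$

\section{Proof of Lemma \ref{lem:ineq}}
\textit{Inequality \eqref{eq:square}:} Let $c_1$ and $u_1$ be half the sum and half the absolute difference of $|z+1|$ and $|z-1|$. Define $c_2$ and $u_2$ likewise from $|z\pm\iota|$. The left-hand side of \eqref{eq:square} equals $2J$, where
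\[J=\max\{u_1,|\sqrt3-c_1|\}+\max\{u_2,|\sqrt3-c_2|\}.\]
Suppose $J<1$, so that $u_1+u_2<1$. With $A=1+|z|^2$, we have $c_k^2+u_k^2=A$ and $c_1^2u_1^2+c_2^2u_2^2=A-1$. Eliminating $c_1$ and $c_2$,
\begin{align*}
A&=1+u_1^2+u_2^2+\frac{2u_1^2u_2^2}{1-u_1^2-u_2^2}\\
&\le1+u_1^2+u_2^2+u_1u_2,
\end{align*}
since $1-u_1^2-u_2^2>2u_1u_2$. Hence $c_2^2\le1+u_1$ and $c_1^2\le1+u_2$.

Note that $\sqrt3-\sqrt{3/2}>1/2$. If $u_1,u_2\le1/2$, both terms of $J$ therefore exceed $1/2$. Otherwise, say $u_1>1/2$. Since $u-\sqrt{1+u}$ is increasing for $u\ge0$,
\[J\ge u_1+\sqrt3-\sqrt{1+u_1}>\tfrac12+\sqrt3-\sqrt{3/2}>1.\]
Both cases contradict $J<1$.

\textit{Inequality \eqref{eq:octa}:} Assume $\xi_1\ge\xi_2\ge\xi_3\ge0$. Set $g_k^\pm=\sqrt{1\pm\xi_k}$ and $\Delta_k=g_k^+-g_k^-$. Then $\Delta_1\ge\Delta_2\ge\Delta_3$ and $\xi_k\le\Delta_k\le\sqrt2\,\xi_k$, so
\[\Delta_1+\Delta_2\le2\sqrt{1-\xi_3^2}=2g_3^+g_3^-\le g_3^++g_3^-.\]
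The left-hand side of \eqref{eq:octa} is convex in $a$. Its subdifferential at $a=1/g_3^+$ contains the interval $\Delta_1+\Delta_2-g_3^-+[-g_3^+,g_3^+]$, and hence contains zero. Its minimum is therefore $(\sum\Delta_k)/g_3^+$, and it remains to prove that
\begin{equation}\label{eq:goal}
\Big(\sum_k\Delta_k\Big)^2\ge2+2\xi_3.
\end{equation}

Let $\mb w=(\Delta_1\Delta_2,\Delta_1\Delta_3,\Delta_2\Delta_3)$. Summing the identities $(1-\Delta_k^2/2)^2=1-\xi_k^2$ gives $(2-\sum\Delta_k^2)^2=2\|\mb w\|^2$. Consequently,
\[\Big(\sum_k\Delta_k\Big)^2\ge2+\psi(\mb w),\qquad\psi(\mb w)=2\|\mb w\|_1-\sqrt2\,\|\mb w\|.\]
On the non-negative orthant, $\psi$ is homogeneous and increasing in each coordinate, so $\psi(\mb w)\ge\Delta_3\,\psi(\Delta_1,\Delta_1,\Delta_2)$. Moreover,
\begin{align*}
\psi(\Delta_1,\Delta_1,\Delta_2)&=4\Delta_1+2\Delta_2-\sqrt{4\Delta_1^2+2\Delta_2^2}\\
&\ge2\Delta_1+\tfrac32\Delta_2\ \ge\ 2\xi_1+\tfrac32\xi_2\ \ge\ 2.
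\end{align*}
Here the square root is at most $2\Delta_1+\Delta_2/2$, and the last step follows from $(2\xi_1+\frac32\xi_2)^2\ge4\xi_1^2+8\xi_2^2\ge4$. Since $\Delta_3\ge\xi_3$, this proves \eqref{eq:goal}.\hfill$\square$

\end{document}
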